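\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Nsw}{N_{\mathrm{switch}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Logarithmic Switching Cost\\ under Low Inherent Bellman Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When every change of policy has a price, a reinforcement learning (RL) algorithm has to explore well with few changes. \citet{qiao2023} showed that this is possible in Markov Decision Processes (MDPs) with inherent Bellman error $\cI$. Over $K$ episodes, their algorithm ELEANOR-LowSwitching switches $O(\sum_h d_h\log K)$ times and has regret $\widetilde O(\sum_h d_h\sqrt K+\sum_h\sqrt{d_h}\,\cI K)$, where $d_h$ is the feature dimension at layer $h$. We give a short, self-contained proof of this theorem, for the same algorithm and the same confidence radius, with explicit constants. The proof has two lemmas. The first applies $1+\tr A\le\det(I+A)$ to all the data gathered between two updates. The second averages Hoeffding's exponential bound over the parameters. No covering net, determinant-ratio lemma or separate elliptical potential lemma is needed.
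\end{abstract}

\section{Introduction}\label{sec:intro}

In applications such as recommendation and medical treatment, a new policy has to be tested and approved before use, while running the current one a little longer is cheap. This motivates the \emph{switching cost} of \citet{bai2019}, which counts changes of policy. For linear MDPs, $\sqrt K$ regret is attainable with logarithmically many switches \citep{gao2021,wang2021}. \citet{qiao2023} extended this to MDPs with low inherent Bellman error. They run the planner of ELEANOR \citep{zanette2020} only when the determinant of some covariance matrix has doubled.

Their proof reduces the lazy algorithm to the fully adaptive one, so it carries the whole analysis of the latter. It quotes eight lemmas. Four are from \citet{zanette2020}, whose analysis depends in turn on a self-normalized tail inequality, a covering of the value functions and a projection bound. In this paper we analyze the lazy algorithm directly. Table~\ref{tab} compares the two routes.

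\begin{table}[ht]
\centering\small
\begin{tabular}{|p{0.17\textwidth}|p{0.42\textwidth}|p{0.31\textwidth}|}
\hline
\textit{Step} & \textit{\citet{qiao2023}, with the results they quote} & \textit{This paper}\\
\hline
Sum of confidence widths & Determinant-ratio lemma to replace the old covariance by the current one, then the elliptical potential lemma (their D.3, D.4) & $1+\tr A\le\det(I+A)$, applied to a whole epoch (Lemma~\ref{lem:epoch})\\
\hline
Regression error & Self-normalized tail inequality, covering number, union bound over a net, projection bound, and separate lemmas for optimism and Bellman error (their A.2, A.5, A.6) & One average, Markov's inequality and Cauchy--Schwarz (Lemma~\ref{lem:reg}, used twice)\\
\hline
Regret & Recursion over the layers, with a martingale term at each layer & One telescoping sum per episode\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of the regret bound. The count of switches and the one-line accuracy bound for the comparator $\theta^\star$ are the same in both.}\label{tab}
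\end{table}

\noindent\textbf{Our contributions.} We reprove the main theorem (Theorem 4.1) of \citet{qiao2023} in full. The complete argument is Appendix~\ref{app:main}, and the only concentration result it assumes is Hoeffding's lemma.
\begin{itemize}
\item We show that the update rule itself bounds the confidence widths. Between two updates, the squared widths add up to a trace, and this trace is controlled by the very determinant that the algorithm monitors. Old and current widths never have to be compared.
\item We bound the regression error for all value functions at once by integrating over the convex set of their parameters. The same lemma, applied to a single point, gives optimism.
\item We keep the algorithm's radius exactly as printed, and allow any $\cI\ge0$ and unequal dimensions $d_h$ (Theorem~\ref{thm:main}).
\end{itemize}

\subsection{Related works}

The closest works are \citet{qiao2023}, to whom the theorem and the algorithm are due, and \citet{zanette2020}. We know of no other proof of the theorem. \citet{xiong2023} and \citet{zhao2023} obtain low switching cost with general function approximation, for different algorithms and under different assumptions. In particular, Table 1 of \citet{xiong2023} lists low inherent Bellman error as outside their framework. For $\cI=0$, \citet{fan2026} gives a computationally efficient algorithm, with a sample complexity of higher polynomial order.

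The individual devices in our proof are known, and our contribution is to combine them into a shorter argument. The optimistic outline and the comparator $\theta^\star$ are from \citet{zanette2020}, and our Cauchy--Schwarz step does the job of their projection bound. Determinant doubling and the count of switches go back to \citet{abbasi2011}. The inequality $1+\tr A\le\det(I+A)$ is used by \citet[Lemma 29]{ruan2021} to prove a potential lemma for matrix increments. Our Gaussian integral is the method of mixtures \citep{delapena2004}, which also underlies the self-normalized inequality of \citet{abbasi2011}; we need it only at a fixed time. Shrinking a convex set towards one of its points is an idea of \citet{blum1999}. \citet{lee2024} applied it to the unknown parameter of a generalized linear model, whereas we apply it to the parameter of the regression target. The telescoping identity is that of \citet{jiang2017}.

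\section{Problem setup}\label{sec:setup}

\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The supremum norm of a function is $\|\cdot\|_\infty$. Logarithms are natural, and $\widetilde O$ hides logarithms of $K$, $H$, $1/\delta$ and the dimensions.

\noindent\textbf{Markov Decision Processes.} An episode starts at a fixed state $s_1$ and has $H$ layers. At layer $h$ the agent observes $s_h$, chooses $a_h$, receives a random reward $r_h\in[0,1]$ and moves to $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. Under every policy, $\sum_h r_h\le1$ almost surely. As usual, maxima over actions are assumed to be attained, and ties are broken by a fixed measurable rule.

\noindent\textbf{$Q$-values, Bellman operator.} Let $V_h^\pi$ and $Q_h^\pi$ be the value functions of a policy $\pi$, and let $V_h^\star$ and $Q_h^\star$ be those of an optimal policy $\pi^\star$. They all vanish at layer $H+1$. The Bellman operator
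\[
(\cT_hQ)(s,a)=\E\big[r_h+\max_{a'}Q(s_{h+1},a')\,\big|\,s_h=s,\ a_h=a\big]
\]
does not increase $\|\cdot\|_\infty$ distances, and $Q_h^\star=\cT_hQ_{h+1}^\star$.

\noindent\textbf{Regret and switching cost.} If $\pi_k$ is the policy used in episode $k$, then
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi_k}(s_1)\big),\qquad
\Nsw=\#\{k<K:\pi_k\ne\pi_{k+1}\}.
\]

\subsection{Low inherent Bellman error}

Each layer has a known feature map $\phi_h$ with values in $\R^{d_h}$. Put
\[
Q_h(\theta)(s,a)=\phi_h(s,a)^\top\theta,\qquad V_h(\theta)(s)=\max_aQ_h(\theta)(s,a),\qquad
\cB_h=\{\theta:\|Q_h(\theta)\|_\infty\le1\}.
\]
We use the normalization of \citet{qiao2023}: $\|\phi_h(s,a)\|_2\le1$, and $\|\theta\|_2\le\sqrt{d_h}$ for all $\theta\in\cB_h$. Thus $\cB_h$ is compact and convex. At layer $H+1$ we set $d_{H+1}=0$, $\cB_{H+1}=\{0\}$ and $Q_{H+1}(0)=V_{H+1}(0)=0$.

\begin{definition}[\citealp{zanette2020}]
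The inherent Bellman error is
\[
\max_{h\in[H]}\ \sup_{\theta\in\cB_{h+1}}\ \inf_{w\in\cB_h}\|Q_h(w)-\cT_hQ_{h+1}(\theta)\|_\infty .
\]
\end{definition}

The agent knows an upper bound $\cI$ on this quantity. By compactness, for each $\theta\in\cB_{h+1}$ we can fix $w_h(\theta)\in\cB_h$ with
\begin{equation}\label{eq:ibe}
\|Q_h(w_h(\theta))-\cT_hQ_{h+1}(\theta)\|_\infty\le\cI .
\end{equation}

\section{Main algorithm}

We recall the algorithm of \citet{qiao2023}. Superscripts index episodes, and $\phi_h^i=\phi_h(s_h^i,a_h^i)$. Before episode $k$, the covariance matrix and the ridge estimate of $w_h(\theta)$ are
\[
\Sigma_h^k=I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top,\qquad
\widehat w_h^k(\theta)=(\Sigma_h^k)^{-1}\sum_{i<k}\phi_h^i\,y_h^i(\theta),
\]
where the regression targets are $y_h^i(\theta)=r_h^i+V_{h+1}(\theta)(s_{h+1}^i)$. Given $\delta\in(0,1)$, let
\[
\iota=\log(2KH/\delta),\qquad \ell_h^k=d_h\log(1+k/d_h).
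\]
The confidence radius, called $\sqrt{\alpha_h^k}$ in Appendix A.2 of \citet{qiao2023}, is
\begin{equation}\label{eq:radius}
\rho_h^k=\sqrt{\ell_h^k+2d_{h+1}\log\big(1+4\sqrt{kd_h}\big)+\iota}\;+1+\sqrt k\,\cI+\sqrt{d_h}.
\end{equation}

\begin{definition}[Optimistic planning]\label{def:plan}
At episode $k$, maximize $V_1(\bar\theta_1)(s_1)$ over $\bar\theta\in\cB_1\times\dots\times\cB_{H+1}$ subject to
\[
\|\bar\theta_h-\widehat w_h^k(\bar\theta_{h+1})\|_{\Sigma_h^k}\le\rho_h^k\qquad\text{for all }h\in[H].
\]
\end{definition}

\begin{algorithm}[ht]
\caption{ELEANOR-LowSwitching \citep{qiao2023}}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\IF{$k=1$, or $\det\Sigma_h^k\ge2\det\Sigma_h^b$ for some $h\in[H]$}
\STATE Update: set $b=k$ and let $\bar\theta$ solve the problem in Definition~\ref{def:plan}.
\ENDIF
\STATE Play one episode with the policy $\pi_k$ that is greedy for $Q_1(\bar\theta_1),\dots,Q_H(\bar\theta_H)$.
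\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $b_k$ and $\bar\theta^k$ for the values of $b$ and $\bar\theta$ used in episode $k$. An \emph{epoch} is a maximal run of episodes with the same $b_k$.

\noindent\textbf{Conventions.} The original pseudocode leaves the first policy undefined, while its analysis takes every policy to come from the planner. We therefore make the update at $k=1$ explicit. If the planning problem is infeasible, the algorithm may take any $\bar\theta\in\prod_h\cB_h$.

\section{Main results}

The following is Theorem 4.1 of \citet{qiao2023}, with explicit constants.

\begin{theorem}[Main theorem]\label{thm:main}
On every run, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:switch}
\Nsw\le\sum_{h=1}^Hd_h\log_2(1+K/d_h)=O\Big(\sum_{h=1}^Hd_h\log K\Big).
\end{equation}
With probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
\Reg(K)\le5HK\cI+5H\sqrt{K\iota}+6\sum_{h=1}^H\rho_h^K\sqrt{K\ell_h^K}
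=\widetilde O\Big(\sum_{h=1}^Hd_h\sqrt K+\sum_{h=1}^H\sqrt{d_h}\,\cI K\Big).
\end{equation}
\end{theorem}

Section~\ref{sec:sketch} explains the ideas, and Appendix~\ref{app:main} gives the complete proof.

\noindent\textbf{A smaller radius suffices.} Optimism requires concentration for only one value function per layer. Accordingly, the same proof gives \eqref{eq:regret} when the planner uses any radius between $\sqrt{\ell_h^k/2+\iota}+1+\sqrt k\,\cI+\sqrt{d_h}$ and $\rho_h^k$. The lower end does not involve $d_{h+1}$.

\section{Proof sketch}\label{sec:sketch}

\noindent\textbf{Upper bound of switching cost.} The product $\prod_h\det\Sigma_h^k$ starts at $1$, at least doubles between updates, and never exceeds $\exp(\sum_h\ell_h^K)$.

\noindent\textbf{Upper bound of regret.} Within an epoch, every width $\|\phi_h^k\|_{(\Sigma_h^{b_k})^{-1}}$ is measured with the same matrix. The squared widths therefore sum to the trace of a single matrix $A$, and $\det(I+A)$ is the factor by which $\det\Sigma_h$ grows during the epoch. The update rule keeps $\tr A\le2$, so $\tr A\le2\log\det(I+A)$. This telescopes over the epochs (Lemma~\ref{lem:epoch}).

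Next we need $\widehat w_h^k(\theta)$ to be close to $w_h(\theta)$, even when $\theta$ depends on the data. For fixed $\theta$, the squared noise has a bounded exponential moment, and this remains true on average over $\theta$. Every $\theta$ lies in a small copy of the parameter set whose relative volume is known exactly. That copy must contain a point with small noise, and this point has almost the same regression targets as $\theta$ (Lemma~\ref{lem:reg}).

It follows that the planner is optimistic up to $H\cI$, and that each Bellman error is at most $\cI$ plus $4\rho_h^K$ times the width. Summing the Bellman errors along the trajectories gives \eqref{eq:regret}.

\section{Conclusion and future work}

The guarantee for ELEANOR-LowSwitching follows from a trace inequality applied to whole epochs and an averaged form of Hoeffding's bound. We have not revisited the other results of \citet{qiao2023}, namely the lower bounds and the generalized linear setting. A natural further question is whether a computationally efficient algorithm can match both bounds of Theorem~\ref{thm:main}.

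\newpage
\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We prove \eqref{eq:switch} in Section~\ref{app:switch} and \eqref{eq:regret} in Section~\ref{app:regret}. Both parts use the AM--GM inequality for eigenvalues:
\begin{equation}\label{eq:det}
\det\Sigma_h^k\le\det\Sigma_h^{k+1}\le\big(\tr\Sigma_h^{k+1}/d_h\big)^{d_h}\le\exp(\ell_h^k).
\end{equation}

\subsection{Proof of switching cost bound}\label{app:switch}

\begin{proof}[Proof of \eqref{eq:switch}]
The product $\prod_h\det\Sigma_h^k$ equals $1$ at $k=1$. From one update to the next, some factor at least doubles and none decreases. Each switch requires an update after the first, so \eqref{eq:det} gives $2^{\Nsw}\le\exp(\sum_h\ell_h^K)$.
\end{proof}

\subsection{Proof of regret bound}\label{app:regret}

The first lemma is deterministic.

\begin{lemma}[Sum of widths]\label{lem:epoch}
For every $h\in[H]$, $\ \sum_{k=1}^K\|\phi_h^k\|^2_{(\Sigma_h^{b_k})^{-1}}\le2\ell_h^K$.
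\end{lemma}

\begin{proof}
Drop the index $h$ and consider an epoch $\{b,\dots,n\}$. For $b\le j\le n+1$, the matrix $A=(\Sigma^b)^{-1/2}(\Sigma^j-\Sigma^b)(\Sigma^b)^{-1/2}$ has nonnegative eigenvalues, so
\begin{equation}\label{eq:trace}
1+\sum_{k=b}^{j-1}\|\phi^k\|^2_{(\Sigma^b)^{-1}}=1+\tr A\le\det(I+A)=\frac{\det\Sigma^j}{\det\Sigma^b}.
\end{equation}
At $j=n$ the right side is less than $2$, by the update rule. The term $k=n$ is at most $1$, so $x:=\sum_{k=b}^n\|\phi^k\|^2_{(\Sigma^b)^{-1}}\le2$. On $[0,2]$ we have $x\le2\log(1+x)$, and \eqref{eq:trace} at $j=n+1$ gives
\[
x\le2\big(\log\det\Sigma^{n+1}-\log\det\Sigma^b\big).
\]
Sum over the epochs and use \eqref{eq:det}.
\end{proof}

The second lemma will be applied with $C$ a single point, and with $C=\cB_{h+1}$.

\begin{lemma}[Regression error]\label{lem:reg}
Fix $h$, $k$, numbers $c,t>0$, and a compact convex set $C\subseteq\cB_{h+1}$ of dimension $m\ge0$. Suppose that the targets $y_h^i(\theta)$, for $i<k$ and $\theta\in C$, lie almost surely in a fixed interval of length at most $c$. Then with probability at least $1-e^{-t}$, simultaneously for all $\theta\in C$,
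\[
\|\widehat w_h^k(\theta)-w_h(\theta)\|_{\Sigma_h^k}\le\frac c2\sqrt{\ell_h^k+m\log(16k)+2t}\;+1+\sqrt k\,\cI+\sqrt{d_h}.
\]
\end{lemma}

\begin{proof}
Write $\Sigma=\Sigma_h^k$, $\ell=\ell_h^k$ and $\phi_i=\phi_h^i$. All sums run over $i<k$. Define
\[
\eta_i(\theta)=y_h^i(\theta)-\big(\cT_hQ_{h+1}(\theta)\big)(s_h^i,a_h^i),\qquad
S(\theta)=\sum_i\phi_i\eta_i(\theta),\qquad Z(\theta)=\|S(\theta)\|_{\Sigma^{-1}}.
\]

\emph{Averaging.} Fix $\theta\in C$ and $g\in\R^{d_h}$. Given the history up to $(s_h^i,a_h^i)$, the variable $\frac2c(g^\top\phi_i)\eta_i(\theta)$ has mean zero and lies in an interval of length $2|g^\top\phi_i|$. Hoeffding's bound (Lemma~\ref{lem:hoeffding}) gives
\[
\E\exp\Big(\frac2c\,g^\top S(\theta)-\frac12\sum_i(g^\top\phi_i)^2\Big)\le1.
\]
The average of this exponential over $g\sim\mathcal N(0,I)$ is, by completing the square,
\[
(2\pi)^{-d_h/2}\int\exp\Big(\frac2c\,g^\top S(\theta)-\frac12g^\top\Sigma g\Big)\,dg=(\det\Sigma)^{-1/2}\,e^{2Z(\theta)^2/c^2}.
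\]
Hence $\E\,e^{2Z(\theta)^2/c^2}\le e^{\ell/2}$, by Fubini's theorem and \eqref{eq:det}. Now average over the uniform probability measure $\mu$ on $C$, which is a point mass if $m=0$. By Markov's inequality, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:event}
\int_Ce^{2Z^2/c^2}\,d\mu\le e^{\ell/2+t}.
\end{equation}
The rest of the proof is deterministic. Assume \eqref{eq:event} and take any $\theta\in C$.

\emph{Shrinking.} Let $\varepsilon=1/(4\sqrt k)$. The set $(1-\varepsilon)\theta+\varepsilon C$ lies in $C$ and has $\mu$-measure $\varepsilon^m$. Let $\theta'$ minimize the continuous function $Z$ on this set. Then \eqref{eq:event} gives $\varepsilon^me^{2Z(\theta')^2/c^2}\le e^{\ell/2+t}$, that is,
\begin{equation}\label{eq:Z}
Z(\theta')\le\frac c2\sqrt{\ell+m\log(16k)+2t}.
\end{equation}
Since $C\subseteq\cB_{h+1}$, we have $\|Q_{h+1}(\theta')-Q_{h+1}(\theta)\|_\infty\le2\varepsilon$, and so $|\eta_i(\theta')-\eta_i(\theta)|\le4\varepsilon$. With $w=w_h(\theta)$, this and \eqref{eq:ibe} let us write
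\[
y_h^i(\theta)=\phi_i^\top w+\eta_i(\theta')+\Delta_i,\qquad|\Delta_i|\le k^{-1/2}+\cI .
\]

\emph{Normal equations.} The error $u=\widehat w_h^k(\theta)-w$ satisfies $\Sigma u=S(\theta')+\sum_i\phi_i\Delta_i-w$. Multiply by $u^\top$ and apply Cauchy--Schwarz to each term. As $\|u\|_\Sigma^2=\sum_i(u^\top\phi_i)^2+\|u\|_2^2$, we get
\[
\|u\|_\Sigma^2=u^\top S(\theta')+\sum_i(u^\top\phi_i)\Delta_i-u^\top w
\le\|u\|_\Sigma\Big(Z(\theta')+(1+\sqrt k\,\cI)+\sqrt{d_h}\Big).
\]
Together with \eqref{eq:Z}, this is the claim.
\end{proof}

\begin{proof}[Proof of \eqref{eq:regret}]
Since $\Reg(K)\le K$, the bound is immediate if $H\cI>1/5$. Assume $H\cI\le1/5$.

\emph{Optimism.} Let $\theta_{H+1}^\star=0$ and $\theta_h^\star=w_h(\theta_{h+1}^\star)$. By \eqref{eq:ibe}, the distance $\|Q_h(\theta_h^\star)-Q_h^\star\|_\infty$ exceeds its value at layer $h+1$ by at most $\cI$. It is therefore at most $H\cI$ at every layer.

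Almost surely $r_h^i+V_{h+1}^\star(s_{h+1}^i)\in[0,1]$, because the policy that follows $\pi_i$ through layer $h$ and $\pi^\star$ afterwards has nonnegative rewards with total at most $1$. So the targets $y_h^i(\theta^\star_{h+1})$ lie in $[-\frac15,\frac65]$, an interval shorter than $\sqrt2$. Apply Lemma~\ref{lem:reg} with $C=\{\theta_{h+1}^\star\}$, $c=\sqrt2$ and $t=\iota$. Outside an event of probability at most $KHe^{-\iota}=\delta/2$, for all $h$ and $k$,
\[
\|\widehat w_h^k(\theta_{h+1}^\star)-\theta_h^\star\|_{\Sigma_h^k}\le\sqrt{\ell_h^k/2+\iota}+1+\sqrt k\,\cI+\sqrt{d_h}\le\rho_h^k .
\]
Then $\theta^\star$ is feasible at every update, and so
\begin{equation}\label{eq:opt}
V_1(\bar\theta_1^k)(s_1)\ge V_1(\theta_1^\star)(s_1)\ge V_1^\star(s_1)-H\cI\qquad\text{for all }k.
\end{equation}

\emph{Bellman errors.} All targets lie in $[-1,2]$. Apply Lemma~\ref{lem:reg} with $C=\cB_{h+1}$, $c=3$ and $t=2\iota$, and compare with \eqref{eq:radius} using $\log(16k)\le2\log(1+4\sqrt{kd_h})$. Outside an event of probability at most $KHe^{-2\iota}\le\delta/4$,
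\[
\|\widehat w_h^k(\theta)-w_h(\theta)\|_{\Sigma_h^k}\le3\rho_h^k\qquad\text{for all }h,\ k\text{ and }\theta\in\cB_{h+1}.
\]
Adding the planner's constraint at episode $b_k$ gives $\|\bar\theta_h^k-w_h(\bar\theta_{h+1}^k)\|_{\Sigma_h^{b_k}}\le4\rho_h^{b_k}\le4\rho_h^K$. Hence, by \eqref{eq:ibe} and Cauchy--Schwarz,
\begin{equation}\label{eq:Y}
Y_k:=\sum_{h=1}^H\big(Q_h(\bar\theta_h^k)-\cT_hQ_{h+1}(\bar\theta_{h+1}^k)\big)(s_h^k,a_h^k)
\le H\cI+4\sum_{h=1}^H\rho_h^K\|\phi_h^k\|_{(\Sigma_h^{b_k})^{-1}} .
\end{equation}

\emph{Summation.} Let $\E_k$ denote expectation given the first $k-1$ episodes. Since $\pi_k$ is greedy, we have the telescoping sum
\begin{equation}\label{eq:tele}
\E_kY_k=\E_k\sum_{h=1}^H\Big(V_h(\bar\theta_h^k)(s_h^k)-r_h^k-V_{h+1}(\bar\theta_{h+1}^k)(s_{h+1}^k)\Big)
=V_1(\bar\theta_1^k)(s_1)-V_1^{\pi_k}(s_1).
\end{equation}
On every run $Y_k\in[-3H,2H]$. By Lemma~\ref{lem:hoeffding}, $\sum_k(\E_kY_k-Y_k)\le5H\sqrt{K\iota}$ outside an event of probability at most $e^{-2\iota}\le\delta/4$.

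With probability at least $1-\delta$, none of the three exceptional events occurs, and then
\begin{align*}
\Reg(K)&\le HK\cI+5H\sqrt{K\iota}+\sum_{k=1}^KY_k\\
&\le2HK\cI+5H\sqrt{K\iota}+4\sum_{h=1}^H\rho_h^K\sqrt{2K\ell_h^K}.
\end{align*}
The first line uses \eqref{eq:opt} and \eqref{eq:tele}. The second uses \eqref{eq:Y}, Cauchy--Schwarz over $k$, and Lemma~\ref{lem:epoch}. As $4\sqrt2<6$, this proves the inequality in \eqref{eq:regret}. The stated rate follows from $\rho_h^K\sqrt{K\ell_h^K}=\widetilde O\big((d_h+d_{h+1})\sqrt K+\sqrt{d_h}\,\cI K\big)$ and $H\le\sum_h\sqrt{d_h}$.
\end{proof}

\section{Assisting technical lemma}

Hoeffding's lemma \citep{hoeffding1963} states that $\E e^X\le e^{c^2/8}$ whenever $X$ has mean zero and lies in an interval of length $c$. We use its standard sequential form.

\begin{lemma}[\citealp{hoeffding1963,azuma1967}]\label{lem:hoeffding}
Let $(\cF_i)$ be a filtration. For $i\in[n]$, let $X_i$ be $\cF_{i+1}$-measurable with $\E[X_i|\cF_i]=0$. Suppose that $X_i$ lies almost surely in an interval of length $c_i$ with $\cF_i$-measurable endpoints. Then
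\[
\E\exp\Big(\sum_{i=1}^n\big(X_i-c_i^2/8\big)\Big)\le1 .
\]
If all $c_i$ equal a constant $c>0$, then $\mathbb P\big(\sum_iX_i>c\sqrt{nt}\big)\le e^{-2t}$ for every $t>0$.
\end{lemma}

\begin{proof}
For the first claim, apply Hoeffding's lemma conditionally on $\cF_n,\dots,\cF_1$ in turn. For the second, apply the first to $\lambda X_i$ with $\lambda=(4/c)\sqrt{t/n}$, and use Markov's inequality.
\end{proof}

\end{document}
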